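# A LOG-LOG LAW FOR THE SUPPORT OF THE VIRTUAL CONTROL IN MOREAU-YOSIDA REGULARIZED SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH A SMOOTH ACTIVE SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Moreau-Yosida regularization of a state constraint is equivalent to a problem with a virtual control, which acts exactly where the regularized state violates the constraint. We determine this set for large penalty parameters $\gamma$, for semilinear equations with the Laplacian in dimension $N=2,3$. We assume a strong second order sufficient condition and strict complementarity. The unregularized active set is assumed to be a smooth compact subdomain, near which the data are smooth and the control bounds are inactive. Along its boundary $\Sigma$, the violation set splits into $\log\log\gamma/\log3+O(1)$ nested closed shells, whose widths, distances and multiplier profiles we compute. The set where the regularized state meets the bound has $(N-1)$-dimensional measure $\frac{2}{\log 3}|\Sigma|\log\log\gamma+O(1)$.

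**MSC:** 49K20, 35B25, 35J40, 35R35

**keywords:** Optimal control, state constraints, Moreau-Yosida approximation, virtual control, active set, boundary layer

## 1 Introduction

We study the optimal control problem

$$
\left.\begin{aligned}
\min\ &J(y,u):=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
&-\Delta y+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega,
\end{aligned}\right\}\tag{P}
$$

where $\|\cdot\|$ is the norm of $L^2(\Omega)$. The Moreau-Yosida regularization [7] drops the state constraint and minimizes

$$J^{MY}:=J(y,u)+\tfrac\gamma2\|(y_c-y)_+\|^2 .$$

Krumbiegel, Neitzel and Rösch [8] obtained sufficient optimality conditions for this problem by identifying it with a case of the virtual control concept [9]. In that case one minimizes $J+\frac\psi2\|v\|^2$ subject to $y\ge y_c-\xi v$, with $\gamma=\psi/\xi^2$. Their argument divides $\Omega$ into two parts according to the sign of $y_c-y$ and gives $v=\xi^{-1}(y_c-y)_+$. On the interface between the parts, the integrand of $J^{MY}$ has no second derivative.

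We ask what this division looks like at the solution: *where does the virtual control act?* If the active set $K$ of (P) is a smooth domain and strict complementarity holds, one might expect a slightly deformed copy of $K$.

We show that this expectation is always wrong under the strong second order condition of [8], provided that the data are smooth and the control bounds are inactive near $K\subset\Omega$. The precise hypotheses are Assumptions 1 and 2. The virtual control then acts on a central part of $K$ and on $\log\log\gamma/\log3+O(1)$ separate shells around it. Each shell has width of order $\gamma^{-1/4}$. The gaps between them have widths of order

$$\gamma^{-1/6},\quad\gamma^{-2/9},\quad\gamma^{-13/54},\quad\dots,\quad\gamma^{-(1-3^{-k})/4},\quad\dots$$

Theorem 1 gives the constants and determines the set outside one layer of width $O(\gamma^{-1/4})$. Theorem 2 gives the area of the whole interface up to a bounded error. In particular, this area is unbounded.

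Earlier work concerns the convergence and differentiability of the regularization path [5], the size of the constraint violation [6], and the structure of the limiting multiplier. Bergounioux and Kunisch [2] showed that, for a regular active set, the multiplier consists of a density on $K$ and a surface measure on $\partial K$. This surface measure causes the splitting.

The closest related work is in mechanics. Near $K$, the regularized optimality system describes a heavy plate on an elastic foundation that can only push. It is known that a loaded beam lifts off such a foundation, and lift-off regions have been computed for given loads [10, 13, 14]. Our one-dimensional profile uses the classical device of joining contact and lift-off solutions. We are not aware of an asymptotic count of these regions, even for beams.

In scaled variables, a shell carrying a force $c$ acts as a lever. It lifts the plate behind it, and the plate lands with a force of order $c^{1/3}$. Starting from $c\sim\gamma^{1/4}$, it takes about $\log\log\gamma/\log3$ cube roots to reach order one.

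After the assumptions in section 2, section 3 turns this picture into an approximate solution. Section 4 proves a pointwise error estimate that resolves all but boundedly many shells. The main results follow in section 5, and section 6 shows that every smooth $K$ occurs.

## 2 Assumptions and properties of the unregularized solution

We write $s_-=\max\{-s,0\}$. Constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\gamma$, on the point considered, or on the index of a shell.

**Assumption 1.**

- *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain with boundary $\Gamma$, and is convex or of class $C^{1,1}$. Further, $y_d\in L^2(\Omega)$, $y_c\in C(\bar\Omega)$, $\nu>0$, and $u_a<u_b$ are real numbers.*
- *The function $d$ is measurable in $x$ and $C^2$ in $y$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$. We have $d_y\ge0$, with strict inequality for all $x$ in a set of positive measure and all $y$.*

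The control-to-state map $G:L^2(\Omega)\to H^2(\Omega)$ is then $C^2$, and $G'$ and $G''$ are bounded on $U_{ad}=\{u_a\le u\le u_b\}$, see [3, 12]. We put

$$\mathcal L(u,\mu)=J(G(u),u)+\int_{\bar\Omega}(y_c-G(u))\,d\mu .$$

Let $\bar u$ be a feasible control with state $\bar y$ and active set $K=\{\bar y=y_c\}$. We suppose that a measure $\bar\mu\ge0$ supported in $K$ satisfies

$$-\Delta\bar p+d_y(x,\bar y)\bar p=\bar y-y_d-\bar\mu,\qquad\partial_n\bar p=0,\qquad\bar u=\Pi_{[u_a,u_b]}(-\bar p/\nu).\tag{1}$$

**Assumption 2.**

- *There is $\alpha>0$ with $\mathcal L_{uu}(\bar u,\bar\mu)h^2\ge\alpha\|h\|^2$ for all $h\in L^2(\Omega)$.*
- *$K\subset\Omega$ is the closure of a nonempty open set with $C^\infty$ boundary $\Sigma$.*
- *For $x$ in a neighborhood of $K$, the functions $y_c,y_d,d$ are $C^\infty$, and $\bar u$ stays at a positive distance from $u_a$ and $u_b$.*
- *The following function is positive on $K$:*
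$$R:=(-\Delta+d_y(x,y_c))(-\Delta y_c+d(x,y_c))+(y_c-y_d)/\nu .$$

The first item is condition (10) of [8]. By Proposition 1 below, the last item is strict complementarity.

Let $t$ be the signed distance to $\Sigma$, positive outside $K$, and let $x'$ be the nearest point of $\Sigma$. Fix $\delta>0$ such that $(x',t)$ are smooth coordinates for $|t|\le3\delta$ and $\{t\le3\delta\}$ lies in the above neighborhood. Put $U=\{t<\delta\}$ and $T=\{0<t<\delta\}$. For $y=y_c+s$, define

$$\mathcal B(s):=(-\Delta+d_y(x,y))(-\Delta y+d(x,y))+(y-y_d)/\nu=\Delta^2s+B(s).$$

Here $B(s)$ is a smooth function of $(x,s,\nabla s,\Delta s)$, and $B(0)=R$. By (1), the function $\bar s=\bar y-y_c$ satisfies $\nu\mathcal B(\bar s)=\bar\mu$ for $t<3\delta$.

**Proposition 1.** *The function $\bar s$ is smooth on $\{0\le t\le2\delta\}$, where $\bar s=F(x')t^3/6+O(t^4)$ with a smooth $F>0$. Moreover,*
$$\bar\mu=\nu R\,dx|_K+\nu F\,d\mathcal H^{N-1}|_\Sigma .$$

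*Proof.* We have $\bar s\in W^{2,p}_{loc}$ for all $p<\infty$, and $\bar s=0$ on $K$. Thus $\bar s$ solves $\mathcal B(\bar s)=0$ for $t>0$ with $\bar s=\partial_t\bar s=0$ on $\Sigma$, and it is smooth up to $\Sigma$ by [1]. Since $\bar\mu$ is a measure, $\Delta^2\bar s$ contains no double layer, so $\partial_t^2\bar s=0$ on $\Sigma$. This gives both formulas with $F\ge0$. If $F(x')=0$, the equation gives $\partial_t^4\bar s(x',0)=-R(x')<0$, which contradicts $\bar s\ge0$. $\square$

For $e\in H_0^2(U)$ and $u=-\Delta y+d(x,y)$ we have

$$\langle\mathcal B'(s)e,e\rangle=\int_U(-\Delta e+d_ye)^2+(\nu^{-1}+u\,d_{yy})e^2\,dx .$$

At $s=\bar s$ this equals $\nu^{-1}\mathcal L_{uu}(\bar u,\bar\mu)h^2$ with $h=-\Delta e+d_ye$. Hence

$$\langle\mathcal B'(s)e,e\rangle\ge c\|e\|_{H^2}^2\qquad\forall e\in H^2_0(U)\tag{2}$$

whenever $s-\bar s$ and $\Delta(s-\bar s)$ are uniformly small on $U$.

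## 3 Regularized and approximate solutions

Assumptions 1 and 2 are in force throughout sections 3–5, and $\gamma$ is large. We use the scales

$$r=(\nu/\gamma)^{1/4},\qquad L=r^{-1/3},\qquad\ell=rL=r^{2/3}.$$

### 3.1 Moreau-Yosida regularization

Let $\mathcal U$ be the intersection of $U_{ad}$ with a closed $L^2$-ball around $\bar u$ on which $\mathcal L_{uu}(\cdot,\bar\mu)\ge3\alpha/4$. If $\mu$ is close to $\bar\mu$ in $H^2(\Omega)^*$, then

$$\mathcal L(u,\mu)\ge\mathcal L(\tilde u,\mu)+\mathcal L_u(\tilde u,\mu)(u-\tilde u)+\tfrac\alpha4\|u-\tilde u\|^2\qquad\forall u,\tilde u\in\mathcal U.\tag{3}$$

Let $\bar u_\gamma$ minimize $J^{MY}$ on $\mathcal U$. We denote its state by $\bar y_\gamma$ and its adjoint state by $\bar p_\gamma$, and we put $\bar\lambda_\gamma=\gamma(y_c-\bar y_\gamma)_+$.

For $s\in\mathbb R$ and $\lambda\ge0$, the defect in the relation $\lambda=r^{-4}s_-$ is measured by the Fenchel gap

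$$\Theta(s,\lambda):=\tfrac12r^{-4}s_-^2+\lambda s+\tfrac12r^4\lambda^2=\tfrac12r^{-4}(s_--r^4\lambda)^2+\lambda s_+\ge0 .$$

These two expressions give

$$\Theta(\tilde s,r^{-4}s_-)\le\tfrac12r^{-4}(\tilde s-s)^2,\tag{4}$$

$$(r^{-4}s_--\tilde\lambda)(s-\tilde s)\le\Theta(\tilde s,\tilde\lambda)-\Theta(s,\tilde\lambda),\tag{5}$$

$$|s+r^4\lambda|\le C\big(r^4+\Theta(s,\lambda)\big)\quad\text{if }\lambda\ge c.\tag{6}$$

For $\tilde\lambda,f\in L^2(\Omega)$ with $\tilde\lambda\ge0$, and $s=G(u)-y_c$, we also have

$$J^{MY}(u)=\mathcal L\big(u,\nu(\tilde\lambda+f)\big)+\nu\int_\Omega\Theta(s,\tilde\lambda)+fs-\tfrac12r^4\tilde\lambda^2\,dx.\tag{7}$$

The next statement is essentially [8, Theorem 5 and Corollary 3].

**Proposition 2.** *We have $\bar u_\gamma\to\bar u$ in $L^2(\Omega)$. For large $\gamma$, the control $\bar u_\gamma$ is unique and depends continuously on $\gamma$. Every family of stationary points of the regularized problems that converges to $\bar u$ eventually coincides with $\bar u_\gamma$.*

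*Proof.* By (3), $\bar u$ is the only solution of (P) in $\mathcal U$. The usual penalty argument gives $\bar u_\gamma\to\bar u$, so $\bar u_\gamma$ is stationary for large $\gamma$.

Let $u_\gamma\to\bar u$ be stationary points with multipliers $\lambda_\gamma$. Take $\chi\in C_c^\infty(U)$ equal to $1$ near $K$. Testing the variational inequality with $\bar u+\varepsilon(-\Delta+d_y(x,\bar y))\chi$, for a small fixed $\varepsilon>0$, bounds $\lambda_\gamma$ in $L^1$. Every weak-$*$ cluster point is supported in $K$ and satisfies (1), so it equals $\nu\mathcal B(\bar s)=\bar\mu$. By compactness, $\lambda_\gamma\to\bar\mu$ in $H^2(\Omega)^*$.

Now (3) and (7), with $\nu\tilde\lambda=\lambda_\gamma$ and $f=0$, give $J^{MY}(u)\ge J^{MY}(u_\gamma)+\frac\alpha4\|u-u_\gamma\|^2$ on $\mathcal U$. This implies the remaining assertions. $\square$

### 3.2 A one-dimensional profile

Let $\theta\approx2.365$ be the root of $\tan\theta+\tanh\theta=0$ in $(\pi/2,\pi)$. Put

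$$w=\sqrt2\,\theta\approx3.345,\qquad\sigma=\sinh\theta\sin\theta\approx3.697,\qquad\kappa=\sqrt{6/\sigma}\approx1.274 .$$

Let $g$ solve $g''''=-g_+$ on $\mathbb R$ with Cauchy data $(g,g',g'',g''')(0)=(0,1,0,0)$. On $[0,w]$,

$$g(z)=\tfrac1{\sqrt2}\Big(\sinh\tfrac z{\sqrt2}\cos\tfrac z{\sqrt2}+\cosh\tfrac z{\sqrt2}\sin\tfrac z{\sqrt2}\Big).$$

Its Cauchy data at $w$ are $-\sigma(\omega_*,1)$, where

$$\omega_*=(0,\coth^2\theta,\sqrt2\coth\theta)\approx(0,1.036,1.439).$$

Thus $g$ has exactly the two zeros $0$ and $w$. Both are simple, and $g>0$ between them.

**Lemma 1.** *Let $rm$ range over a fixed compact subinterval of $(0,\infty)$. Put $q=\log(4m/\kappa)$ and $L_k=\kappa\exp(3^{-k}q)$. For small $r$ there is an integer $n=\log\log(1/r)/\log3+O(1)$, independent of $m$, with the following property. There are numbers $c_0=m,c_1,\dots,c_n$ and points*

$$z_0>z_0^->z_1>z_1^->\dots>z_n>z_n^-=z_n-1,$$

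*all smooth in $q$, and a function $\Phi(z,q)$ of class $W^{4,\infty}_{loc}$, which satisfy (a)–(e). Here primes denote $\partial_z$, and $I_k=[z_k^--1,z_k+1]$.*

*(a) $\Phi=-1$ for $z\le z_n^-$, $\Phi''''=c_n$ on $(z_n^-,z_n)$, and $\Phi''''=\Phi_--1$ on $(z_n,z_0)$. For $z\ge z_0$, $\Phi$ equals a polynomial $P$ with $P''''=-1$ and $P\ge m(z-z_0)^3/6-(z-z_0)^4/24$. Together with all their $q$-derivatives,*
$$P(0),\ P'(0)=O(m),\qquad P''(0),\ P'''(0)-m=O(1).$$

*(b) $2\le c_n\le C$, $\ c_k^3\le c_{k-1}\le Cc_k^3$, $\ 4c_k=L_k+O(1)$, and $z_0=\sqrt2\coth\theta+O(r^{1/3})$.*

*(c) For $1\le k\le n$, the gap $(z_k,z_{k-1}^-)$ has length $L_k+O(1)$. On it, $\Phi\ge(z-z_k)^3(z_{k-1}^--z)/24$.*

*(d) For $0\le k<n$, the shell $(z_k^-,z_k)$ has length $w+O(c_k^{-1/3})$. On it $\Phi<0$, and $\Phi\le-1$ on $[z_k-2,z_k-1]$. In $C^1(I_k)$,*
$$-\sigma\Phi/c_k=g(\cdot-z_k^-)+O(c_k^{-1/3}).$$

*(e) The points $z_k,z_k^-$ and their $q$-derivatives are $O(L)$. For $i+j\le4$,*
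$$|\partial_z^j\partial_q^i\Phi|\le\begin{cases}CL^{4-j}&\text{on the gaps},\\ Cc_kL^i&\text{on }I_k,\ 1\le k\le n,\\ Cm&\text{on }I_0.\end{cases}$$

*Proof.* We first follow the equation $\Phi''''=\Phi_--1$ through one gap and one shell. Start at $z=0$ with Cauchy data $\varepsilon^{-1}(\omega,1)$, where $\omega\in[0,2]^3$ and $\varepsilon>0$ is small. As long as it is positive, the solution is

$$\varepsilon^{-1}\big(\omega^{(1)}+\omega^{(2)}z+\omega^{(3)}z^2/2+z^3/6\big)-z^4/24.\tag{8}$$

Since $\Phi/z^3+z/24$ is nonincreasing, (8) has one positive zero $Z$, and $\Phi\ge z^3(Z-z)/24$ on $[0,Z]$. By the implicit function theorem, $\varepsilon Z$ is smooth in $(\varepsilon,\omega)$ up to $\varepsilon=0$, where it equals $4$.

The Cauchy data of $\Psi=\varepsilon^3\Phi$ at $Z$ are also smooth, and they equal $(0,-\frac83,0,0)$ at $\varepsilon=0$. Beyond $Z$ we solve $\Psi''''=-\Psi-\varepsilon^3$. This gives a smooth perturbation of $-\frac83g(\cdot-Z)$, which is negative up to a simple zero at $Z+w+O(\varepsilon)$. There $\Phi$ has Cauchy data $c^+(\omega^+,1)$ with

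$$c^+=\tfrac{8\sigma}3\,\varepsilon^{-3}e^{\varepsilon b_1(\varepsilon,\omega)},\qquad\omega^+=\omega_*+\varepsilon b_2(\varepsilon,\omega).\tag{9}$$

The functions $b_1,b_2$ are smooth, and the first component of $b_2$ vanishes.

We now join $n$ such steps so that the last one ends with $c_0=m$. Fix a large $M$, and let $n$ be the largest integer with $3^{-n}\log(1/r)\ge M$. Write $c_k=1/\varepsilon_k=\frac14L_ke^{\eta_k}$ with $\eta_0=0$. Since $8\sigma/3=(4/\kappa)^2$, the relations (9) become

$$\eta_k=\tfrac13\big(\eta_{k-1}-\varepsilon_kb_1(\varepsilon_k,\omega_k)\big),\qquad\omega_{k-1}=\omega_*+\varepsilon_kb_2(\varepsilon_k,\omega_k),\qquad1\le k\le n.$$

We add the equation $\omega_n=(\frac1{24}-\varepsilon_n,\frac16,\frac12)$.

For $|\eta_k|\le1$ and $\omega_k\in[0,2]^3$ we have $\varepsilon_k\le Ce^{-M}$. The right-hand sides therefore define a self-map of this set, with Lipschitz constant $\frac13+O(e^{-M})\le\frac12$ in the maximum norm. Each equation involves boundedly many unknowns and has bounded derivatives of every order. Hence each $q$-derivative of the fixed point is bounded independently of $n$. The first recursion also gives $|\eta_k|\le C\varepsilon_k$, that is, $4c_k=L_k+O(1)$.

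Join the steps and translate them so that the last ends at $z_0:=\omega_0^{(3)}$. On the left, continue by $-1+c_n(z-z_n^-)_+^4/24$, which has the data $c_n(\omega_n,1)$ at $z_n$. On the right, continue by the polynomial (8) with data $m(\omega_0,1)$ at $z_0$. The choice of $z_0$ gives $P''(0)=-z_0^2/2$ and $P'''(0)=m+z_0$. This proves (a)–(d). Adjacent smooth pieces agree to third order along their interfaces, so $\Phi\in W^{4,\infty}_{loc}$ jointly in $(z,q)$.

All $q$-derivatives of $c_k$ and of the length of the $k$-th gap are $O(c_k)$, and $\sum_{k\ge1}c_k\le CL$. This bounds the points and their derivatives. For $z_0$ and $z_0^-$ the bound is $O(1)$. On the gaps, (e) follows from (8). On $I_k$, each piece solves a linear equation with constant coefficients whose Cauchy data at $z_k$ or $z_k^-$ are $O(c_k)$, together with their $q$-derivatives. The chain rule gives the rest of (e). $\square$

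### 3.3 Approximate solutions

We apply Lemma 1 with $m=F(x')/(rR(x'))$. The derivatives of $q(x')$ do not depend on $r$, and

$$L_k(x')=\kappa\Big(\frac{4F(x')}{\kappa R(x')\,r}\Big)^{3^{-k}}.\tag{10}$$

To compensate for the curvature of $\Sigma$ and the variation of $R$, put

$$a=R(x')(1+a_1t),\qquad\tau=t+\tau_1t^2,\qquad z=\tau/r.$$

The functions $a_1,\tau_1$ of $x'$ are determined by

$$a_1+8\tau_1=\partial_tR/R,\qquad4a_1+12\tau_1=-2\Delta t\qquad\text{on }\Sigma.\tag{11}$$

Let $\Lambda=\{z_n^-\le z\le z_0+1\}$ be the corresponding layer around $\Sigma$. On it, $-C\ell\le t\le Cr$. Denote the parts of $U\setminus\Lambda$ on its inner and outer side by $K_r$ and $T_r$, and define

$$\mathcal C=\overline{K_r}\cup\bigcup_{k<n}\{z_k-2\le z\le z_k-1\}.$$

By Lemma 1(e), the boundary of $\mathcal C$ consists of graphs over $\Sigma$ with slope $O(\ell)$. Set

$$s_{in}=r^4\big[a(\Phi(z,q)+1)-R\big],\qquad Q=r^4\big[a(P(z,q)+1)-R\big],$$

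with $s_{in}=-r^4R$ on all of $K_r$. By Lemma 1(a), $Q$ is bounded in every $C^j(\bar T)$. In every $C^j(\Sigma)$,

$$Q=O(r^3),\qquad\partial_tQ,\ \partial_t^2Q=O(r^2),\qquad\partial_t^3Q=F+O(r).\tag{12}$$

We call $s_o$ an *outer function* if $\|s_o-\bar s\|_{C^4(\bar T)}\le Cr^2$ and if $s_o=Q$, $\partial_ts_o=\partial_tQ$ on $\Sigma$. Take a smooth $\chi_0$ with $\chi_0=0$ on $(-\infty,0]$ and $\chi_0=1$ on $[1,\infty)$, and put

$$\tilde s=s_{in}+\chi_0(t/r)(s_o-Q)\in W^{4,\infty}(U).$$

Then $\tilde s=s_o$ on $T_r$.

**Lemma 2.** *For every outer function we can write $\mathcal B(\tilde s)=\tilde\lambda+f$ with $\tilde\lambda\ge0$ such that:*

*(a) $\|\tilde s-\bar s\|_{C^2(\bar U)}\le Cr$.*

*(b) $|f|\le Cr^4$ on $K_r$, $\ |f|\le Cr$ on $\Lambda$, and $f=\mathcal B(s_o)$ on $T_r$.*

*(c) $\Theta(\tilde s,\tilde\lambda)$ vanishes outside $\Lambda$ and is at most $Cr^4$. Its integral along each normal line is at most $Cr^5$.*

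*(d) $\tilde\lambda\ge c$ on $\mathcal C$, and $\tilde s\ge ct^3$ on $T_r$. Where $\operatorname{dist}(x,\mathcal C)\ge Cr$, we have $\tilde\lambda=0$ and $\tilde s\ge c\operatorname{dist}(x,\mathcal C)^4$.*

*Proof.* We have $L\ell^2=r$, $c_k\le CL$ for $k\ge1$, and $|t|\le Cr$ for $z\in I_0$. Hence Lemma 1(e) gives, on $\Lambda$,

$$r^{4-j}|\partial_z^j\partial_q^i\Phi|\le Cr\quad(j\le2,\ i+j\le4),\qquad r|t\Phi'''|+rt^2|\partial_q\Phi'''|+t^2|\Phi''''|\le Cr.\tag{13}$$

By the chain rule and the first bound,

$$\Delta^2s_{in}=a|\nabla\tau|^4\Phi''''+rA_3\Phi'''+4ra|\nabla\tau|^2(\nabla\tau\cdot\nabla q)\,\partial_q\Phi'''+O(r),$$

where

$$A_3=4|\nabla\tau|^2\nabla a\cdot\nabla\tau+2a|\nabla\tau|^2\Delta\tau+4aD^2\tau(\nabla\tau,\nabla\tau).$$

Conditions (11) say that $a|\nabla\tau|^4=R+O(t^2)$ and $A_3=O(|t|)$. Also $\nabla\tau\cdot\nabla q=O(t^2)$. Therefore $\Delta^2s_{in}=R\Phi''''+O(r)$ on $\Lambda$. In the same way, $\Delta^2Q=-R+O(r)$ for $0\le t\le Cr$.

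In the latter region, $\Delta^2s_o=-R+O(r)$ by Proposition 1. Taylor's formula and (12) give there

$$|D^j(s_o-Q)|\le Cr^{4-j},\qquad j\le4.\tag{14}$$

Now (a) follows from (13) and (14), and $B(\tilde s)=R+O(r)$ on $\Lambda$.

Define $\tilde\lambda=R$ on $K_r$, $\tilde\lambda=0$ on $T_r$, and $\tilde\lambda=R(\Phi''''+1)$ on $\Lambda$, except that $\tilde\lambda:=\mathcal B(\tilde s)$ for $0<t<r$. In this strip $\tilde\lambda=R\Phi_-+O(1)\ge c/r$, because $[0,1]$ lies inside the limiting shell $(z_0^-,z_0)\approx(-1.905,1.439)$. This proves (b).

On $\Lambda$ we have

$$\tilde s=r^4R\Phi+O\big(r^4|t|(1+|\Phi|)\big)+O(r^4)\mathbf 1_{t>0}.$$

By (4), $\Theta(\tilde s,\tilde\lambda)$ is $O(r^4)$ for $z\in I_0$, and $O(r^4\ell^2L^2)=O(r^{14/3})$ on the other $n-1$ shells. For $z\in(z_n^-,z_n)$ it is $O(r^4)$, since $c_n\le C$. On the gaps, $\tilde\lambda=0$ and $\tilde s\ge r^4(a\Phi-C\ell)$, so it is $O(r^4\ell^2)$. Integration gives the bounds in (c).

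On $T_r$ we have $s_o\ge ct^3-Cr^2t$. This proves $\tilde s\ge ct^3$ when $t/r$ is large. For bounded $t/r$, use $s_o=r^4(aP+O(1))\ge cr^3$. In particular $\Theta(\tilde s,\tilde\lambda)=0$ on $T_r$, as on $K_r$. The rest of (d) follows from Lemma 1(c) and (d). $\square$

## 4 Error estimates for the Moreau-Yosida approximation

From now on we write

$$s=\bar y_\gamma-y_c,\qquad\lambda=r^{-4}s_-=\bar\lambda_\gamma/\nu,\qquad e=s-\tilde s,\qquad\mathcal E=|D^2e|^2+\Theta(s,\tilde\lambda).$$

Applying (6) to $s$ and to $\tilde s$ gives

$$|e|\le C\big(r^4+\Theta(s,\tilde\lambda)\big)\quad\text{on }\mathcal C.\tag{15}$$

Let $I$ be a segment of a normal line, of length $h\ge r$, that contains an interval $I'\subset\mathcal C$ of length $r/2$. By (15) and interpolation,
$$|e|+r|\partial_te|\le Cr^{-1}\Big(r^5+\int_I\mathcal E\,dt\Big)\quad\text{on }I'.$$
Taylor's formula then gives, for almost every normal line,

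$$\sup_I|e|\le Cr^{-5/2}h^{3/2}\Big(r^5+\int_I\mathcal E\,dt\Big).\tag{16}$$

If $h\le C\ell$, Lemma 2(b) implies

$$\int_{I\cap\Lambda}|fe|\,dt\le Cr^{1/6}\Big(r^5+\int_I\mathcal E\,dt\Big).\tag{17}$$

We first use an explicit outer function to obtain a rough estimate.

**Lemma 3.** *For large $\gamma$ we have $\mathcal B(s)=\lambda$ in $\{t<2\delta\}$, and $\bar u_\gamma\to\bar u$ uniformly there. Near $\{t=\delta\}$, $\|s-\bar s\|_{C^5}\le Cr^2$.*

*Proof.* Take $s_o=\bar s+\chi(t)\big(Q(x',0)+t\,\partial_tQ(x',0)\big)$, where $\chi=1$ near $0$ and $\chi=0$ for $t\ge\delta/2$. By (12) this is an outer function, and $f=O(r^2)$ on $T_r$. Extend $\tilde s$ by $\bar s$, and $\tilde\lambda,f$ by zero. Put

$$\tilde y=y_c+\tilde s,\quad\tilde u=-\Delta\tilde y+d(x,\tilde y),\quad\tilde p=\bar p-\nu(\tilde u-\bar u),\quad\tilde\mu=\nu(\tilde\lambda+f).$$

By Lemma 2(a), $\tilde u\in\mathcal U$ and $\tilde\mu\to\bar\mu$ in $H^2(\Omega)^*$. The function $\tilde p$ is the adjoint state for $(\tilde y,\tilde\mu)$. Moreover, $\tilde p+\nu\tilde u=\bar p+\nu\bar u$ vanishes wherever $\tilde u\ne\bar u$. Hence

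$$\mathcal L_u(\tilde u,\tilde\mu)(\bar u_\gamma-\tilde u)=(\bar p+\nu\bar u,\bar u_\gamma-\bar u)\ge0 .$$

Put $W=\|e\|_{H^2}^2+\int_\Omega\Theta(s,\tilde\lambda)$. We combine $J^{MY}(\bar u_\gamma)\le J^{MY}(\tilde u)$ with (3), (7) and the Lipschitz continuity of $G$. Using Lemma 2 and (17), we get

$$W\le C\int_\Omega\Theta(\tilde s,\tilde\lambda)+|fe|\,dx\le C\big(r^5+r^{1/6}W+r^2W^{1/2}\big).$$

Thus $W\le Cr^4$, and in particular $\|\lambda-\tilde\lambda\|\le C$.

The adjoint equations now show that $\bar p_\gamma-\tilde p$ is bounded in $H^2(\Omega)$. Therefore $\bar p_\gamma$ is precompact in $C(\{t\le2\delta\})$ as $\gamma\to\infty$. Since $\Pi_{[u_a,u_b]}(-\bar p_\gamma/\nu)\to\bar u$ and $u_a<\bar u<u_b$ there, its only cluster point is $-\nu\bar u$. So the control bounds are eventually inactive there, which proves the first two claims.

On $\{\delta/2<t<2\delta\}$, both $s$ and $\bar s$ are positive and solve $\mathcal B=0$. Their difference is $O(r^2)$ in $H^2$, and interior regularity gives the last claim. $\square$

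By (2) and Schauder theory [1], the Dirichlet problem for $\mathcal B'(\bar s)$ is uniquely solvable in $C^{4,1/2}(\bar T)$. The inverse function theorem, (12) and Lemma 3 therefore provide an outer function with

$$\mathcal B(s_o)=0\ \text{ in }T,\qquad s_o=s,\quad\partial_ts_o=\partial_ts\ \text{ on }\{t=\delta\}.$$

We use this outer function from now on. Then $f=0$ on $T_r$, $e\in H_0^2(U)$, and

$$\Delta^2e+B(s)-B(\tilde s)=\lambda-\tilde\lambda-f,\qquad|B(s)-B(\tilde s)|\le C(|e|+|\nabla e|+|\Delta e|).\tag{18}$$

We extend $e$ and $\mathcal E$ by zero outside $U$.

**Lemma 4.** *We have $\int\mathcal E\,dx\le Cr^5$, and $r^{-5/2}e\rightharpoonup0$ in $H_0^2(U)$.*

*Proof.* Test (18) with $e$. By (2), (5), (17) and Lemma 2, the quantity $W=\|e\|_{H^2}^2+\int_U\Theta(s,\tilde\lambda)$ satisfies $W\le C(r^5+r^{1/6}W+r^4W^{1/2})$. Hence $W\le Cr^5$.

Let $v$ be a weak cluster point of $r^{-5/2}e$. By (15), $v=0$ in $K$, so $v\in H_0^2(T)$. On each compact subset of $T$, eventually $\mathcal B(s)=\mathcal B(\tilde s)=0$. Thus $\mathcal B'(\bar s)v=0$ in $T$, and (2) gives $v=0$. $\square$

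This estimate only controls most normal lines. To show that the shells are closed, we localize it by a scaling argument in the spirit of [11].

**Proposition 3.** *For large $\gamma$ and all $x\in U$,*

$$|e(x)|\le Cr^{5/2}\big(r+\operatorname{dist}(x,\mathcal C)\big)^{3/2}.\tag{19}$$

*Proof.* For $x\in\mathcal C$ and $\rho\ge r$, put

$$E(x,\rho)=r^{-5}\rho^{1-N}\int_{B_\rho(x)}\mathcal E .$$

For $\rho$ below a fixed constant we have

$$\sup_{B_\rho(x)}|e|\le Cr^{5/2}\rho^{3/2}\big(1+E(x,C\rho)\big).\tag{20}$$

Indeed, if $t(x)\le-\delta$, then (15) bounds the mean of $|e|$ on $B_\rho(x)$ by the right-hand side. Otherwise, each normal line through $B_\rho(x)$ meets $\mathcal C\cap B_{C\rho}(x)$ in an interval of length at least $r/2$, and we integrate (16) over these lines. In both cases, the embedding $H^2\subset L^\infty$ for $N\le3$ turns the bound on the mean into (20).

By (20) and Lemma 4, it suffices to find a constant $A$ such that $E(x,\rho)<A$ whenever $r$ is small and $\rho/r$ is large. Fix $A$ and suppose that this fails. Lemma 4 gives $E\le C\rho^{1-N}$. So there are $r_j\to0$, $x_j\in\mathcal C$ and $\rho_j$ with $\rho_j/r_j\to\infty$ and

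$$E(x_j,\rho_j)=A,\qquad E(x_j,\rho)\le A\quad\text{for }\rho\ge\rho_j.$$

Taking $A$ large makes all $\rho_j$ as small as we need. Define

$$e_j(X)=r_j^{-5/2}\rho_j^{-3/2}e(x_j+\rho_jX).$$

*Step 1: a subsequence of $e_j$ tends to zero weakly in $H^2_{loc}$.* If $\rho_j\not\to0$, this follows from Lemma 4. Let $\rho_j\to0$. By (20), a subsequence converges weakly in $H^2_{loc}(\mathbb R^N)$ and locally uniformly to some $v$ with

$$\int_{B_\beta}|D^2v|^2\le A\beta^{N-1},\qquad\sup_{B_\beta}|v|\le C(1+A)\beta^{3/2}\qquad(\beta\ge1).\tag{21}$$

If $t(x_j)\le-\delta$ along a subsequence, (15) gives $v=0$. Otherwise we use that the boundary graphs of $\mathcal C$ have slope $O(\ell)$. After a rotation and along a subsequence, the sets $(\mathcal C-x_j)/\rho_j$ converge locally to $\mathbb R^{N-1}\times D$, where $D\subset\mathbb R$ is closed and contains $0$. Integrating (16) over normal lines and passing to the limit gives

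$$\int_{|X'|<\beta}|v(X',X_N)|\,dX'\le C_{A,\beta}\operatorname{dist}(X_N,D)^{3/2}\qquad(|X_N|\le\beta).$$

Hence $v=0$ on $\mathbb R^{N-1}\times D$. Moreover, $v$ and $\nabla v$ have zero trace on the boundary of each complementary component.

On a compact subset of such a component, Lemma 2(d) gives $\tilde\lambda=0$ and $\tilde s\ge c\rho_j^4$. Since $e=O(r_j^{5/2}\rho_j^{3/2})=o(\rho_j^4)$, also $\lambda=0$ there. The rescaled residual is $(\rho_j/r_j)^{5/2}f$, which vanishes on $T_r$. The subset can meet $\Lambda$ only if $\rho_j=O(r_j^{2/3})$, and then the rescaled residual is $O(r_j^{1/6})$. Thus (18) gives $\Delta^2v=0$ in each component.

Each component is a half-space or a slab. In a half-space, boundary estimates and (21) give $\sup_{B_\beta}|D^2v|=O(\beta^{-1/2})$, so $v=0$. In a slab, test with $v$ times a cutoff in $X'$ and use Poincaré's inequality across the slab. This gives

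$$\int_{|X'|<\beta}|D^2v|^2\le\frac C\beta\int_{|X'|<2\beta}|D^2v|^2 ,$$

with $C$ depending on the slab. Iterating $N$ times and using (21), we again obtain $v=0$.

*Step 2: the contradiction.* Let $\chi\ge0$ be a cutoff that equals $1$ on $B_{\rho_j}(x_j)$ and is supported in $B_{2\rho_j}(x_j)$. Test (18) with $\chi e$, use (5), and divide by $r_j^5\rho_j^{N-1}$. We obtain

$$A\le r_j^{-5}\rho_j^{1-N}\int\chi\big(\Theta(\tilde s,\tilde\lambda)+|fe|\big)+C\int_{B_2}(|D^2e_j|+|e_j|)(|\nabla e_j|+|e_j|).$$

The last integral tends to zero by Step 1. By Lemma 2(c), the term containing $\Theta$ is at most a constant $C_0$ that does not depend on $A$.

The contribution of $|fe|$ from $K_r$ is $O(r_j^{3/2})$. On $\Lambda$ we apply (17) to segments of length at most $C\min\{\rho_j,r_j^{2/3}\}$ in $B_{C\rho_j}(x_j)$. This bounds the contribution by $Cr_j^{1/6}(1+A)$. In the limit $A\le C_0$, which is false if $A$ was chosen large enough. $\square$

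By (18), Lemma 2(c) and (19), $|\Delta^2e|\le C$ within distance $O(r)$ of $\mathcal C$. Interior estimates give there

$$|e|+r|\nabla e|+r^2|D^2e|\le Cr^4.\tag{22}$$

## 5 The support of the virtual control

Recall that the virtual control is positive exactly on $\{\bar y_\gamma<y_c\}$, that $r=(\nu/\gamma)^{1/4}$, and that $L_k$ is given by (10).

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $C_1$ such that, for every sufficiently large $\gamma$, there exist an integer*

$$n_\gamma=\frac{\log\log\gamma}{\log3}+O(1)$$

*and $C^1$ functions $t_0^+>t_0^->t_1^+>\dots>t_{n_\gamma}^+>t_{n_\gamma}^-$ on $\Sigma$ with the following properties. Put*

$$S_k=\{t_k^-(x')<t<t_k^+(x')\},\qquad\Lambda_0=\{t_{n_\gamma}^-(x')-C_1r\le t<t_{n_\gamma}^-(x')\}.$$

*(i) We have $\bar y_\gamma<y_c$ on the shells $S_0,\dots,S_{n_\gamma}$ and on the part of $K$ on the inner side of $\Lambda_0$. On the graphs of $t_k^\pm$, $\bar y_\gamma=y_c$ and $\partial_t(\bar y_\gamma-y_c)\ne0$. At all other points of $\bar\Omega\setminus\Lambda_0$, $\bar y_\gamma>y_c$.*

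*(ii) Uniformly in $k$ and $x'$,*

$$t_0^+=r\big(\sqrt2\coth\theta+O(r^{1/3})\big),\qquad t_k^+-t_k^-=r\big(w+O(L_k^{-1/3})\big),\qquad t_{k-1}^--t_k^+=r\big(L_k+O(1)\big).$$

*(iii) On $S_k$,*

$$\bar\lambda_\gamma=\frac{\nu R(x')L_k}{4\sigma}\Big[g\Big(\frac{t-t_k^-}r\Big)+O(L_k^{-1/3})\Big].$$

*Proof.* Put $n_\gamma=n-k_0$. By Lemma 1(b), a fixed choice of $k_0$ makes all $c_k$ with $k\le n_\gamma$ exceed any prescribed constant, while $c_{n_\gamma}=O(1)$.

For $z\in I_k$, (14) and (22) give

$$r^{-4}s=a\Phi+\zeta,\qquad|\zeta|+r|\nabla\zeta|\le C.\tag{23}$$

Let $k\le n_\gamma$. By Lemma 1(d), $s$ has exactly two zeros with $z\in I_k$ on each normal line, and it is negative precisely between them. They lie within $O(1/c_k)$ of $z_k^-$ and $z_k$, and $|\partial_ts|\ge c\,r^3c_k$ there. This defines the $C^1$ functions $t_k^\pm$. On $\Lambda$ we have $t=\tau+O(\ell^2)$, $\partial_t\tau=1+O(\ell)$ and $a=R(x')+O(\ell)$. So (ii) and (iii) follow from Lemma 1.

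Consider a point of the $k$-th gap, $k\le n_\gamma$, whose $z$-distance from the nearer end is $h\ge1$. There $\Phi\ge c\,c_kh^3$ by Lemma 1(c), whereas $|r^{-4}s-a\Phi|\le Ch^{3/2}$ by (19). Thus $s>0$ if $k_0$ is large. On $T_r$ we have $s\ge ct^3-Cr^{5/2}t^{3/2}>0$. Outside $U$, $s>0$ by uniform convergence.

The region between $S_{n_\gamma}$ and $K_r$ has width $O(r)$. It remains to show that $s<0$ in $K_r$ at distance at least $Cr$ from $\Lambda$. Otherwise there are $r_j\to0$ and $x_j\in K_{r_j}$ with $s(x_j)\ge0$ and $\operatorname{dist}(x_j,\Lambda)/r_j\to\infty$. We may assume $R(x_j)\to R_0>0$. By (18) and (22), a subsequence of $r_j^{-4}e(x_j+r_jX)$ converges to a function $v\in W^{2,\infty}(\mathbb R^N)$ with

$$\Delta^2v+\min\{v,R_0\}=0,\qquad v(0)\ge R_0 .$$

Since $v$ is bounded, $v\min\{v,R_0\}\ge cv^2$. Testing with $v\exp(-\varepsilon\sqrt{1+|X|^2})$ for small $\varepsilon>0$ gives $v=0$, a contradiction. $\square$

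The layer $\Lambda_0$ is not resolved by Theorem 1, but it contributes only a bounded amount of area.

**Theorem 2.** *Under Assumptions 1 and 2, the set $\{\bar y_\gamma<y_c\}$ has at least $\log\log\gamma/\log3-C$ connected components for large $\gamma$, and*

$$\mathcal H^{N-1}\big(\{\bar y_\gamma=y_c\}\big)=\frac2{\log3}\,\mathcal H^{N-1}(\Sigma)\,\log\log\gamma+O(1).$$

*Proof.* Each $S_k$ is a union of components, which gives the first claim.

By (23) and Lemma 1(e), the tangential derivatives of $s$ on the graph of $t_k^\pm$ are $O(r^3(1+c_k\ell))$. Hence $|\nabla t_k^\pm|\le C(c_k^{-1}+\ell)$, and this graph has area $\mathcal H^{N-1}(\Sigma)+O(c_k^{-1}+\ell)$. These errors have a bounded sum. So the $2n_\gamma+2$ graphs give the asserted expression.

Cover $\Lambda_0$ by $O(r^{1-N})$ balls $B_r(x)$, and put $v(X)=r^{-4}s(x+rX)$. It suffices to bound the measure of $\{v=0\}\cap B_1$ by a constant. We use a standard argument for nodal sets, cf. [4].

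By (22) and $c_{n_\gamma}=O(1)$, $v$ is bounded on $B_4$. It solves $\Delta^2v=v_--B(s)$ with $B(s)=R+O(r^2)$. Interior $L^p$ and Schauder estimates bound $v$ in $C^{4,1/2}(B_2)$.

At a zero $X_0\in B_1$ we have $\Delta^2v(X_0)\le-c$. The operator $\Delta^2$ is a positive multiple of the mean of $\partial_\omega^4$ over unit vectors $\omega$. Therefore $\partial_\omega^4v<0$ on a ball of fixed radius around $X_0$, for all $\omega$ in a spherical cap of fixed size. By Rolle's theorem, each line in such a direction contains at most four zeros in this ball.

The zero set is rectifiable, because it lies in the union of the $C^1$ hypersurfaces $\{D^\beta v=0,\ \nabla D^\beta v\ne0\}$ with $|\beta|\le3$. The area formula, applied to the projections along $N$ uniformly independent directions in the cap, bounds its measure in the ball. Boundedly many such balls cover $\{v=0\}\cap B_1$. $\square$

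**Corollary 1.** *Under Assumptions 1 and 2, there are arbitrarily large $\gamma$ for which $\bar y_\gamma-y_c$ and its gradient vanish at a common point.*

*Proof.* By Proposition 2 and the control bounds, $\gamma\mapsto s$ is continuous into $C^1(\bar U)$. The zeros of $s$ stay in a compact subset of $U$. If $0$ were a regular value for all large $\gamma$, the number of components of $\{s<0\}$ would be finite and constant. This contradicts Theorem 2. $\square$

**Remark 1.** By Theorem 2, $\{\bar y_\gamma=y_c\}$ is a Lebesgue null set for large $\gamma$. Hence $y\mapsto(y_c-y)_+$ is differentiable from $L^\infty$ to $L^2$ at $\bar y_\gamma$, and $J^{MY}$ is twice Fréchet differentiable at the point $\bar u_\gamma$. Corollary 1 shows that the stronger property of transversal crossing fails on every tail of the regularization path.

## 6 Example

We show that every set $K$ as in Assumption 2 occurs. Take $y_c=0$ and $d(y)=y+y^3$, the nonlinearity used in [8]. Let $\bar y$ vanish on $K$, be smooth and positive on $\bar\Omega\setminus K$, and be constant near $\Gamma$. For small $t>0$, let $\bar y=t^3-bt^4$, where $2b>\max_\Sigma\Delta t$.

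Put $\bar u=-\Delta\bar y+\bar y+\bar y^3$. Choose $u_a<\min\bar u$, $u_b>\max\bar u$, and $\nu>0$ with $6\nu\|\bar u\bar y\|_\infty\le1$. Outside $K$ define

$$y_d=\bar y+\nu(-\Delta+1+3\bar y^2)\bar u .$$

On $\Sigma$ this equals $12\nu(\Delta t-2b)<0$. So $y_d$ has a smooth extension that is negative on $K$, and $R=-y_d/\nu>0$ there. System (1) holds with $\bar p=-\nu\bar u$ and the multiplier of Proposition 1 with $F=6$. Finally,

$$\mathcal L_{uu}(\bar u,\bar\mu)h^2=\int_\Omega(1+6\nu\bar u\bar y)(G'(\bar u)h)^2+\nu h^2\,dx\ge\nu\|h\|^2 .$$

Thus Theorems 1 and 2 apply, for instance when $K$ is a ball. The outermost shell and the first gap have asymptotic widths

$$w\,(\nu/\gamma)^{1/4}\qquad\text{and}\qquad\Big(\frac{24F}{\sigma R}\Big)^{1/3}(\nu/\gamma)^{1/6}.$$

So the regularized state is strictly feasible on a band inside $K$ that is asymptotically much wider than the shell carrying the surface part of the multiplier.

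## 7 Conclusions

Under Assumptions 1 and 2, the set on which the virtual control acts never settles into the shape of the active set. Its number of components tends to infinity, and the area of the interface grows like $\log\log\gamma$ with an explicit constant. The regularized multiplier has a train of peaks of heights of order $\gamma^{1/4},\gamma^{1/12},\gamma^{1/36},\dots$, separated by regions where it vanishes. These oscillations are present before any discretization. Each further shell requires roughly cubing $\gamma/\nu$, so a computation can show only the first few.

We have not determined the number of components inside the layer $\Lambda_0$. The analysis also does not cover a virtual control that enters the state equation, or active sets that meet $\Gamma$ or the active set of the control bounds.
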